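# A Dimension Hierarchy for Graphoids Generated by Matrix-Valued Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson gave conditions under which a generalised conditional probability generates a semi-graphoid or a graphoid, and asked for simple examples whose values are not totally ordered. We show that probability with positive definite $n\times n$ matrices as values meets these conditions, and we prove lower bounds on the dimension $n$ needed to generate a given independence structure. For every $n\ge2$ there is a graphoid, on at most $5n+5$ variables, which is generated by a nowhere-zero function of dimension $n$ and by no function of smaller dimension, whatever finite sets of values the variables are given. If zero values are allowed, then the dimension needed for those semi-graphoids which can be generated at all has no computable bound in terms of the number of variables, and there is an inference rule which holds in every finite dimension but fails for operators on a Hilbert space. These last two results use Slofstra's theorems on linear systems.

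## 1 INTRODUCTION

The graphoid properties [Pearl, 88] do not capture all the laws of probabilistic independence [Studený, 92], so a calculus can have these properties and still express patterns of independence which probability cannot. [Wilson, 94] derives the properties from a few conditions on a *Generalised Conditional Probability on Product Spaces* (GCPP). That paper ends by asking for further calculi which meet the conditions, especially simple ones without a total order.

Here we keep the sum and product rules of probability, and replace positive numbers by positive definite matrices. Wilson's conditions continue to hold, and we find that each increase in the size of the matrices gives new graphoids. The conditions thus cover an infinite, strictly increasing sequence of calculi, of which positive probability is the first.

The closest earlier examples are commutative. [Halpern, 01] obtains partially ordered values from sets of probability functions, with componentwise operations, and [Hannula, 23] studies independence over commutative semirings. We show that $2\times2$ matrices already break an inference rule which holds for sets of probability functions (with independence required in each member) and over every zero-sum-free commutative semifield.

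Non-commutative independence has been studied in quantum theory. Vanishing conditional mutual information gives semi-graphoids [Leifer and Poulin, 08], and graphoids for positive definite states [Lauritzen and Zwiernik, 26]; [Fanizza, 26] shows that four classical bits and one qubit can violate a classical entropy inequality. Our independence relation is a different one. Its defining equation is a special case of the Belavkin–Staszewski Markov condition of [Bluhm et al., 25]. What appears to be new is the study of the independence structures this equation generates, and the lower bounds on dimension.

Section 2 recalls Wilson's conditions, and section 3 verifies them for matrices. Section 4 gives a rule which detects non-commutativity. Section 5 uses it to separate each dimension from the next, with functions which are nowhere zero. Section 6 allows zeros, and shows that the dimension required then has no computable bound. Section 7 describes some limits of the results.

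## 2 INDEPENDENCE STRUCTURES AND GCPPS

Throughout, $U$ is a finite set of variables, each with finitely many values. The set of joint values of $X\subseteq U$ is $\underline X$, a typical element is $x$, and $\top$ is the only value of $\emptyset$. Juxtaposition denotes disjoint union. An *independence structure* is a set of statements $I(X,Z,Y)$, for disjoint $X,Y,Z\subseteq U$, read as '$X$ is independent of $Y$ given $Z$'. It is a *semi-graphoid* if it has the first five of the following properties, and a *graphoid* if it has all six.

- Trivial Independence: $I(X,Z,\emptyset)$.
- Symmetry: $I(X,Z,Y)\Rightarrow I(Y,Z,X)$.
- Decomposition: $I(X,Z,YW)\Rightarrow I(X,Z,Y)$.
- Weak Union: $I(X,Z,YW)\Rightarrow I(X,ZY,W)$.
- Contraction: $I(X,ZY,W)$ and $I(X,Z,Y)\Rightarrow I(X,Z,YW)$.
- Intersection: $I(X,ZY,W)$ and $I(X,ZW,Y)\Rightarrow I(X,Z,YW)$.

A GCPP $\rho$ assigns values $\rho(x|y)$ in some set containing $0$ and $\infty$ ('undefined'). We write $\rho(x)$ for $\rho(x|\top)$, and call $x$ *possible* if $\rho(x)\ne0$. A value must be possible exactly when it has a possible extension, and $\rho(x|y)=\infty$ exactly when $y$ is impossible. The GCPP is *full* if $\rho(x|y)=0$ exactly when $y$ is possible and $xy$ is not. It is *positive* if every value is possible.

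The structure *generated* by $\rho$ is given by
$$I_\rho(X,Z,Y)\iff \rho(x|yz)=\rho(x|z)\text{ whenever }yz\text{ is possible.}$$
An *inference rule* consists of some premises and one conclusion, all statements over the same $U$. We say that $\rho$ *violates* the rule if $I_\rho$ contains the premises but not the conclusion.

The conditions of [Wilson, 94, section 5] can be summarised as follows.

**(W1)** Conditional coherence: if $z$ is possible, and $\rho(x|yz)$ has the same value for all $y$ with $yz$ possible, then $\rho(x|z)$ has that value.

**(W2)** For each possible $z$ there is a partial operation $\diamond$ with $\rho(xy|z)=\rho(x|yz)\diamond\rho(y|z)$, such that $a\diamond b=c\diamond a$ and $a\neq0$ imply $b=c$.

**(W3)** $\rho(\top|z)$ is the same for all possible $z$. The joint table $\rho(xy|z)$ determines the tables $\rho(y|z)$ and $\rho(x|yz)$. Conversely, these two determine the joint table, with no use of $\rho(x|yz)$ where $\rho(y|z)=0$. The operations involved do not depend on the value $z$.

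**(W4)** If $\rho$ is positive, the tables $\rho(x|yz)$ and $\rho(y|xz)$ determine the joint table in the same sense.

We also need Wilson's notion of connectivity. A *rook move* changes just one coordinate of a pair. The set $U$ is *$\rho$-connected* if, for all disjoint $Y,W,Z$ and all $z$, the set of pairs $(y,w)$ with $ywz$ possible is connected under rook moves. This is automatic for positive $\rho$.

## 3 MATRIX PROBABILITY FUNCTIONS

### 3.1 DEFINITION AND SPECIAL CASES

**Definition**

A *matrix probability function* (MPF) of dimension $n$ assigns to each $u\in\underline U$ a complex Hermitian $n\times n$ matrix $\rho(u)$, which is either zero or positive definite, in such a way that $\sum_u\rho(u)$ is the identity matrix $1$. It is extended by
$$\rho(x)=\sum_{w\in\underline{U\setminus X}}\rho(xw),\qquad \rho(x|y)=\rho(xy)\rho(y)^{-1},$$
with $\rho(x|y)=\infty$ if $\rho(y)=0$. It is *real* if its matrices are real.

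An *operator probability function* is defined in the same way from bounded self-adjoint operators on a non-zero Hilbert space, each non-zero $\rho(u)$ being bounded below by a positive multiple of $1$.

Dimension 1 is ordinary probability, and a diagonal MPF is a list of probability functions with the same zeros. In general the unconditional values are partially ordered by positive semi-definiteness, and they form what is known in quantum theory as a positive operator-valued measure. The conditional values need not be Hermitian. A multiple of $1$ will be called *scalar*.

For comparison, take a commutative semifield in which no sum of non-zero elements is zero. Applying the same formulae to values in this semifield gives what we call a *commutative function*. Probability, Dempster possibility, kappa and consistency functions are all of this kind.

### 3.2 THE GRAPHOID PROPERTIES

A sum of values $\rho(u)$ is invertible unless every term is zero, so an MPF is a full GCPP. The statement $I_\rho(X,Z,Y)$ is equivalent to
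$$\rho(xyz)=\rho(xz)\,\rho(z)^{-1}\rho(yz)\quad\text{for all }x,y\text{ and all possible }z,\tag{1}$$
since both sides vanish when $yz$ is impossible. Note also that, for possible $z$, every $\rho(x|z)$ is self-adjoint for the inner product
$$\langle\xi,\zeta\rangle_z=\xi^*\rho(z)^{-1}\zeta.\tag{2}$$

### Proposition 1

*Every matrix or operator probability function $\rho$ satisfies (W1)–(W4). The structure $I_\rho$ is a semi-graphoid, and it is a graphoid if $U$ is $\rho$-connected.*

**Proof.** If $\rho(x|yz)=K$ whenever $yz$ is possible, then $\rho(xyz)=K\rho(yz)$ for all $y$. Summing over $y$ gives (W1).

For (W2), let $\diamond$ be multiplication, restricted to the pairs $(\rho(x|yz),\rho(y|z))$, with $\infty\diamond0=0$. Suppose $a\diamond b=c\diamond a$ and $a\ne0$. Then $a$, $b$ and $ab$ all have the form $\rho(\cdot|z)$, so they are self-adjoint for (2). Hence $ba=ab=ca$, and $b=c$ because $a$ is invertible.

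The operations in (W3) are summation, division on the right, and multiplication. For (W4), we have $\sum_x\rho(y|xz)^{-1}\rho(x|yz)=\rho(y|z)^{-1}$, after which the product rule gives the joint table.

The graphoid properties now follow from Wilson's results, but they are also quick to check. Trivial Independence is clear. Taking adjoints in (1) gives Symmetry, and summing gives Decomposition. Weak Union and Contraction then follow from transitivity of equality among $\rho(x|ywz)$, $\rho(x|yz)$ and $\rho(x|z)$. The premises of Intersection imply that rook moves between possible pairs $(y,w)$ leave $\rho(x|ywz)$ unchanged, so connectivity and (W1) give its conclusion. ∎

The last paragraph applies to commutative functions too, with commutativity in place of adjoints.

Three consequences will be used repeatedly. First, by Symmetry, $I_\rho(X,Z,Y)$ is equivalent to
$$\rho(xy|z)=\rho(x|z)\rho(y|z)=\rho(y|z)\rho(x|z)\quad\text{for possible }z.\tag{3}$$
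Thus independence forces certain values to commute. Second, if $I_\rho(X,Z,Y)$ holds and $xz$ and $yz$ are possible, then $xyz$ is possible, by (1). Third, the direct sum of MPFs with the same value sets and the same zeros is an MPF, and it generates the intersection of their structures.

## 4 A RULE WHICH DEPENDS ON COMMUTATIVITY

Consider ten variables $A,B,C,D,E,F,G,H,R,S$ and the premises

- **(P1)** $I(AB,\emptyset,CD)$;
- **(P2)** $I(A,S,B)$ and $I(C,S,D)$;
- **(P3)** $I(R,\emptyset,ABCDS)$;
- **(P4)** $I(E,ABR,CDS)$, $I(F,CDR,ABES)$ and $I(GH,EFR,ABCDS)$;
- **(P5)** $I(E,RS,F)$;
- **(P6)** $I(G,AC,BD)$ and $I(H,BD,ACG)$.

The *regrouping rule* has these premises and the conclusion $I(G,S,H)$. The idea is that $GH$ is produced from four inputs in two ways: (P4) groups the inputs as $AB$ and $CD$, while (P6) groups them as $AC$ and $BD$. To pass from one grouping to the other we have to exchange two factors.

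### Proposition 2

*Suppose that $\rho$, over these ten variables, satisfies (P1)–(P6). Then $I_\rho(G,S,H)$ holds in each of the following cases.*

*(i) $\rho$ is a commutative function, or an MPF whose values all commute.*

*(ii) $\rho$ is an MPF whose marginals on $ABS$ and on $ABCDEFGHR$ are scalar.*

**Proof.** Terms containing a zero factor are omitted from all sums. Let $w=abcd$ be possible. By (P3), (P4) and Decomposition,
$$\rho(gh|w)=\sum_{r,e,f}\rho(gh|efr)\,\rho(f|cdr)\,\rho(e|abr)\,\rho(r).\tag{4}$$
By (P6) this also equals $\rho(h|bd)\rho(g|ac)$.

Fix a possible $s$. By (P3)–(P5),
$$\rho(gh|s)=\sum_{r,e,f}\rho(gh|efr)\,\rho(f|rs)\,\rho(e|rs)\,\rho(r),$$
and by (P3) and (P4),
$$\rho(e|rs)=\sum_{a,b}\rho(e|abr)\rho(ab|s),\qquad \rho(f|rs)=\sum_{c,d}\rho(f|cdr)\rho(cd|s).$$
Substitute these, and use (P2) to factorise $\rho(ab|s)$ and $\rho(cd|s)$. The factors of each resulting term commute. This is clear in case (i). In case (ii) they are all scalar except for one factor $\rho(c|s)$ and one factor $\rho(d|s)$, which commute by (P2) and (3).

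If $\rho(ab|s)$ and $\rho(cd|s)$ are non-zero then $abcd$ is possible, by (P1), so (4) applies. We obtain
$$\rho(gh|s)=\sum_{a,b,c,d}\rho(g|ac)\rho(h|bd)\,\rho(a|s)\rho(b|s)\rho(c|s)\rho(d|s)=\phi(g)\psi(h),$$
where
$$\phi(g)=\sum_{a,c}\rho(g|ac)\rho(a|s)\rho(c|s),\qquad\psi(h)=\sum_{b,d}\rho(h|bd)\rho(b|s)\rho(d|s).$$
Both $\phi$ and $\psi$ sum to $1$. Therefore $\phi(g)=\rho(g|s)$ and $\psi(h)=\rho(h|s)$, which gives the conclusion. ∎

### Example

Let $M$ and $N$ be real symmetric $n\times n$ matrices with $M^2=N^2=1$. Put $\varepsilon=1/20$ and $\delta=1/64$. The variables $A,\dots,H$ take values $\pm1$, the variable $R$ takes values $1,\dots,8$, and $S$ takes values $s=(\sigma,\tau)\in\{\pm1\}^2$. Write $K\circ L=(KL+LK)/2$, and let
$$\alpha_s(ab)=\tfrac14(1+\varepsilon\sigma aM)(1+\varepsilon\sigma bM),\qquad
\gamma_s(cd)=\tfrac14(1+\varepsilon\tau cN)(1-\varepsilon\tau dN).$$
Define functions $\lambda_r(g,h)$, $\mu_r(a,b)$ and $\nu_r(c,d)$ by this table.

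| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\lambda_r$ | $g$ | $h$ | $g$ | $h$ | $\delta gh$ | $\delta gh$ | $2\delta gh$ | $2\delta gh$ |
| $\mu_r$ | $a$ | $b$ | $1$ | $1$ | $ab$ | $1$ | $(a+b)/2$ | $(a-b)/2$ |
| $\nu_r$ | $1$ | $1$ | $c$ | $d$ | $1$ | $cd$ | $(c+d)/2$ | $(d-c)/2$ |

The function $\rho_{M,N}$ gives the value $abcdefghrs$ the weight
$$\frac{2+ef\lambda_r}{8}\cdot\frac{2+f\nu_r}{4}\cdot\frac{2+e\mu_r}{4}\cdot\frac18\cdot\frac14\;\alpha_s(ab)\circ\gamma_s(cd).\tag{5}$$
The first five factors are positive numerical distributions, for $gh$, $f$, $e$, $r$ and $s$ respectively.

### Proposition 3

*The function $\rho_{M,N}$ is a positive real MPF which satisfies (P1)–(P6). Its marginal on $ABCDEFGHR$ is scalar, and the values of its marginal on $ABS$ are linear combinations of $1$ and $M$. If $MN\ne NM$ then it violates the regrouping rule.*

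**Proof.** The matrix $16\,\alpha_s\circ\gamma_s$ is symmetric, and differs from $1$ by at most $(1+\varepsilon)^4-1<1$ in operator norm. It is therefore positive definite. Since $\alpha_s$ and $\gamma_s$ each sum to $1$, formula (5) defines a positive MPF $\rho$, with $\rho(ab|s)=\alpha_s(ab)$ and $\rho(cd|s)=\gamma_s(cd)$. This gives (P2) and the claim about $ABS$. Premises (P3) and (P4) can be read from (5), using (W1).

Averaging over $\sigma$ and $\tau$ gives
$$\rho(abcd)=\tfrac1{16}(1+\varepsilon^2ab)(1-\varepsilon^2cd).$$
This proves (P1), and shows that the marginal on $ABCDEFGHR$ is scalar.

By bilinearity, $\rho(ef|rs)=\rho(e|rs)\circ\rho(f|rs)$. We have $\sum_{c,d}(c+d)\gamma_s(cd)=0$, so $\rho(f|rs)$ is scalar for $r=1,2,5,7$. Likewise $\sum_{a,b}(a-b)\alpha_s(ab)=0$, so $\rho(e|rs)$ is scalar for $r=3,4,6,8$. In every case $\circ$ reduces to the ordinary product, and (P5) holds.

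Since $(a+b)(c+d)+(a-b)(d-c)=2(ad+bc)$, the table gives
$$\sum_r\lambda_r\mu_r\nu_r=g(a+c)+h(b+d)+\delta gh(a+c)(b+d).$$
Summing over $e$, $f$ and $r$ in (5), we find
$$\rho(gh|abcd)=\frac14\Big(1+\frac1{64}\sum_r\lambda_r\mu_r\nu_r\Big)=\frac{1+\delta g(a+c)}2\cdot\frac{1+\delta h(b+d)}2.$$
This proves (P6). It also gives
$$\rho(g|s)=\tfrac12\big(1+\delta\varepsilon g(\sigma M+\tau N)\big),\qquad
\rho(h|s)=\tfrac12\big(1+\delta\varepsilon h(\sigma M-\tau N)\big).$$
These commute only if $MN=NM$. Otherwise (3) shows that $I_\rho(G,S,H)$ fails. ∎

Take $M$ and $N$ to be two non-commuting reflections of the plane. We obtain a graphoid which is generated in dimension 2, but is neither generated by a commutative function nor an intersection of structures so generated.

## 5 EVERY DIMENSION GIVES NEW GRAPHOIDS

Let $\mathcal G_n$ be the class of graphoids generated by positive MPFs of dimension $n$. The uniform probability function satisfies every independence statement, so taking a direct sum with it shows that $\mathcal G_n\subseteq\mathcal G_{n+1}$.

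### Proposition 4

*For every $n\ge2$ there is a graphoid on at most $5n+5$ variables which is generated by a positive real MPF of dimension $n$, and by no MPF of smaller dimension, even one with complex entries, zeros, or different finite value sets. In particular,*
$$\mathcal G_1\subsetneq\mathcal G_2\subsetneq\mathcal G_3\subsetneq\cdots.$$

**Proof.** We construct a set $\Sigma_n$ of statements on $\lceil n/2\rceil$ disjoint copies of the ten variables, which includes (P1)–(P6) for each copy. Call an MPF a *model* of $\Sigma_n$ if it satisfies $\Sigma_n$ and violates the regrouping rule on every copy. We show that there is a positive real model of dimension $n$, and no model of smaller dimension. This is enough, since being a model depends only on the structure generated.

*The case $n=2$.* Let $\Sigma_2$ be (P1)–(P6), and apply Propositions 2(i) and 3.

*The case $n=3$.* Take copies $U_1$ and $U_2$. Let $\Sigma_3$ consist of (P1)–(P6) for each, together with
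$$I(A_1B_1S_1,\emptyset,U_2)\quad\text{and}\quad I(U_1\setminus\{S_1\},\emptyset,U_2).\tag{6}$$
In any model, two of the values of the marginal on $U_2$ fail to commute, by Proposition 2(i). So the dimension is at least 2. Suppose it is 2. A Hermitian matrix commuting with both these values is then scalar, since otherwise both would be diagonal in its eigenbasis. By (6) and (3), the marginals on $A_1B_1S_1$ and on $U_1\setminus\{S_1\}$ are scalar. Proposition 2(ii) now gives $I(G_1,S_1,H_1)$, a contradiction.

In dimension 3, let $M_1=\mathrm{diag}(1,1,-1)$, and let $N_1$ exchange coordinates 2 and 3. Let $M_2=\mathrm{diag}(1,-1,1)$, and let $N_2$ exchange coordinates 1 and 2. Then $M_i$ and $N_i$ do not commute, but $M_1$ commutes with both $M_2$ and $N_2$. Put
$$\rho(u_1u_2)=\rho_{M_1,N_1}(u_1)\circ\rho_{M_2,N_2}(u_2).$$
Each value is a positive multiple of a symmetric matrix within $(1+\varepsilon)^8-1<1$ of the identity. So $\rho$ is a positive real MPF, and its marginal on $U_i$ is $\rho_{M_i,N_i}$. By Proposition 3, its marginals on $A_1B_1S_1$ and on $U_1\setminus\{S_1\}$ commute with its marginal on $U_2$. Hence (6) holds, and $\rho$ is a model.

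*From $n$ to $n+2$.* Let $U$ be the variables of $\Sigma_n$, and let $U'$ be a new copy. Form $\Sigma_{n+2}$ by adding (P1)–(P6) for $U'$, and the statement $I(U,\emptyset,U')$.

If $\rho$ and $\rho'$ are positive real models of $\Sigma_n$ and $\Sigma_2$, of dimensions $n$ and 2, then
$$uu'\longmapsto \frac{\rho(u)}{|\underline{U'}|}\oplus\frac{\rho'(u')}{|\underline U|}$$
is a positive real model of $\Sigma_{n+2}$. Indeed, it is the product of its marginals on $U$ and $U'$, and these are the direct sums of $\rho$ and of $\rho'$ with uniform scalar functions.

Conversely, let $\rho$ be any model of $\Sigma_{n+2}$, of dimension $m$. Let $\mathcal A$ be the $*$-algebra generated by the values of its marginal on $U'$. By the structure theorem for finite-dimensional $*$-algebras, after a unitary change of basis we have
$$\mathbb C^m=\bigoplus_i\mathbb C^{p_i}\otimes\mathbb C^{q_i},\qquad\mathcal A=\bigoplus_i\mathrm{Mat}_{p_i}(\mathbb C)\otimes1.$$
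Proposition 2(i) shows that $\mathcal A$ is not commutative, so we may assume $p_1\ge2$.

By (3), the values of the marginal on $U$ commute with $\mathcal A$. They therefore have the form $\rho(u)=\bigoplus_i1\otimes\rho_i(u)$, where the $\rho_i$ are MPFs of dimensions $q_i$, all with the same zeros. A statement over $U$ holds for $\rho$ exactly when it holds for every $\rho_i$. Those $\rho_i$ with $q_i=1$ violate no copy of the regrouping rule. Hence the direct sum of the $\rho_i$ with $q_i\ge2$, each taken once, is a model of $\Sigma_n$.

This model has dimension at most $m-2$. For if $q_1=1$, we have removed a block of size $p_1\ge2$; and if $q_1\ge2$, we have reduced that block by $(p_1-1)q_1\ge2$. By induction, $m-2\ge n$. ∎

## 6 NO COMPUTABLE BOUND ON THE DIMENSION

The lower bound in Proposition 4 is linear in the number of variables. Zeros make it possible to force much larger dimensions.

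### 6.1 OPERATOR SOLUTIONS OF LINEAR SYSTEMS

Consider a finite system of linear equations over $\mathbb F_2$ in unknowns numbered $1,\dots,q$. We assume that every equation contains an unknown, and that every unknown occurs. An *operator solution* consists of self-adjoint operators $O_1,\dots,O_q$ on a non-zero Hilbert space, with $O_j^2=1$, such that the operators in each equation commute and have product $(-1)^\beta$, where $\beta$ is the right-hand side of that equation.

We use two results of [Slofstra, 19].

**(S1)** No algorithm decides whether a system has a finite-dimensional operator solution.

**(S2)** Some system has an operator solution, but no finite-dimensional one.

These follow from Corollary 1.4 and Theorem 1.1 of that paper, which are stated for games. Its Theorems 3.2 and 3.3, due to Cleve and Mittal and to Cleve, Liu and Slofstra, translate them into statements about a central involution $J$ of the system's solution group. Operator solutions are the unitary representations of that group with $J=-1$, and any unitary representation with $J\ne1$ has one as a summand.

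### 6.2 THE RULE OF A SYSTEM

Add three indices $0,q+1,q+2$. To each equation associate a *row*, namely the set of its unknowns, together with $0$ if its right-hand side is 1. Add the three further rows
$$\{0,q+1\},\qquad\{0,q+2\},\qquad\{q+1,q+2\}.\tag{7}$$
Let $V$ be the $\mathbb F_2$-vector space with basis vectors $e_j$, for $0\le j\le q+2$, and $b_r$, for each row $r$. Put
$$a_r=\sum_{j\in r}e_j,\qquad m_r=a_r+b_r,\qquad v_*=e_0+\sum_rm_r.$$
The following linearly independent sets will be called *families*:

- $\{e_j:j\in r\}$ and $\{a_r,b_r\}$, for each row $r$;
- $\{a_r,e_j\}$, for each row $r$ and each $j\notin r$;
- $\{e_0,e_j\}$, for each $j\neq0$;
- the set consisting of $e_0$ and all the $m_r$.

Let $U$ consist of variables $S$ and $T$, and variables $X_v$ and $X'_v$ for each non-zero $v\in V$. Call some variables *mutually independent* if each is independent of the set of the others. The *rule of the system* has these premises.

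- **(L1)** $I(X'_v,X_v,U\setminus X_vX'_v)$ and $I(X_v,X'_v,U\setminus X_vX'_v)$, for each non-zero $v$.
- **(L2)** $I(X_{v+w},X_vX_w,X'_{v+w})$, for distinct non-zero $v,w$.
- **(L3)** For every basis of $V$, the corresponding $X_v$ are mutually independent.
- **(L4)** For every family, the corresponding $X_v$ are mutually independent given $ST$.
- **(L5)** $I(X_{a_r},T,S)$ and $I(X_{m_r},T,S)$, for each row $r$.

Its conclusion is $I(X_{v_*},T,S)$.

### Proposition 5

*If the system has an operator solution on a Hilbert space $\mathcal H$, then some operator probability function on $\mathcal H$ violates its rule.*

**Proof.** Let $S$ take the values $+$ and $-$. Put $O_j^+=1$ for all $j$. Let $O^-_1,\dots,O^-_q$ be the solution, and put $O^-_j=-1$ for the three added indices. For either $s$, the operators in each row commute and have product $1$.

With $\eta=1/|V|$, define self-adjoint operators $F_s(v)$ as follows.

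1. If the $O_j^s$ with $j\in K$ commute, put $F_s(\sum_{j\in K}e_j)=\eta^{|K|}\prod_{j\in K}O^s_j$. In particular $F_s(0)=1$.
2. For a row $r$ and $j\notin r$, put $F_s(a_r+e_j)=\eta^{|r|+1}O_j^s$.
3. Put $F_s(b_r)=\eta$.
4. For a non-empty set $Q$ of rows and $i\in\{0,1\}$, put $F_s(ie_0+\sum_{r\in Q}m_r)=(\eta O_0^s)^i\prod_{r\in Q}\eta^{|r|+1}$.
5. Put $F_s(v)=0$ for all other $v$.

Clauses 1 and 2 agree where both apply, because the product over a row is $1$. Clause 2 is unambiguous: if $r\cup\{j\}=r'\cup\{j'\}$ with $j\ne j'$, then $O_j^s$ and $O_{j'}^s$ both equal the product over $r\cap r'$. The vectors in clauses 3 and 4 lie outside the span of the $e_j$, and they are distinct because $a_r\notin\{0,e_0\}$.

By construction, the values of $F_s$ on a family commute, and $F_s$ takes the sum of any subset of a family to the product of its values.

Let $T$ take values $t$ in the dual space $V^*$. For each $s$, $t$ and $\omega\in V^*$, give the configuration in which $S=s$, $T=t$ and $X_v=X'_v=\omega(v)$ for all $v$ the weight
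$$\frac1{2|V|^2}\sum_{v\in V}(-1)^{\omega(v)+t(v)}F_s(v).$$
Give all other configurations weight zero. Since $\|F_s(v)\|\le\eta$ for $v\ne0$, each displayed weight is bounded below by a positive multiple of $1$. The weights sum to $1$.

Premises (L1) and (L2) hold because, in each, the first variable is a function of the conditioning variables. Summing over $s$ and $t$ makes $\omega$ uniform, which gives (L3). Given $st$, the expectation of $(-1)^{\omega(v)}$ is $(-1)^{t(v)}F_s(v)$. Fourier inversion on the span of a family therefore gives (L4). The operators $F_s(a_r)$ and $F_s(m_r)$ do not depend on $s$, which gives (L5). Finally, $F_-(v_*)=-F_+(v_*)\ne0$, so the conclusion fails. ∎

### 6.3 RECOVERING A SOLUTION

For the converse we must allow arbitrary finite value sets, and the first step is to recover a group from the zeros. This step follows known ideas: see [Matúš, 99a] for groups arising from partitions, and [Li, 22; Kühne and Yashfe, 22] for related encodings by independence statements. The duplication of variables to express functional dependence is also a known device; compare [Li, 22].

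### Proposition 6

*Suppose an MPF satisfies (L1)–(L3). Then there are a finite abelian group $\Gamma$, with $g+g=0$ for all $g\in\Gamma$, and $\Gamma$-valued functions $c_v$ of $x_v$, such that $c_{v+w}=c_v+c_w$ on every possible configuration, for distinct non-zero $v,w$. The value $c_v$ labels the component of $(x_v,x'_v)$ among the possible pairs under rook moves.*

**Proof.** To begin with, let $c_v$ be this component. It is a function of $x_v$ alone, and also of $x'_v$ alone. By (L1), a rook move to another possible pair at $v$ takes a possible configuration to a possible configuration. So the pair at $v$ may be replaced by any pair in its component.

If two possible configurations agree on $X_vX_w$, then (L2) shows that $x_{v+w}$ from the first and $x'_{v+w}$ from the second form a possible pair. They therefore agree on $c_{v+w}$. Using replacement at $v$ and $w$, we see that $c_v$ and $c_w$ determine $c_{v+w}$. Hence any two of $c_v,c_w,c_{v+w}$ determine the third. By (L3), the components belonging to any basis take all combinations of values.

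Fix a basis, of size $k\ge3$, and identify non-zero vectors with non-empty sets $K\subseteq\{1,\dots,k\}$. Then $c_K$ is a function of the $c_i$ with $i\in K$. Choose a base value, written $0$, for each $c_i$. Let $\Gamma$ be the range of $c_{\{1,\dots,k\}}$, and write $c_{\{1,\dots,k\}}=\Phi(c_1,\dots,c_k)$.

When the coordinates outside $K$ are $0$, the values of $c_K$ and $\Phi$ determine each other. So we may relabel $c_K$ by this value of $\Phi$. The relabelled $c_i$ takes every value in $\Gamma$, because replacing the $i$th basis vector by the sum of all of them gives a basis. All the base values receive the same label, again written $0$.

For disjoint $K,L$ there is now a binary operation $*_{K,L}$ on $\Gamma$ with $c_{K\cup L}=c_K*_{K,L}c_L$. Take $i\in K$ and $j\in L$, and set all the other coordinates to $0$. This shows that $*_{K,L}=*_{i,j}$. Thus $*_{i,j}=*_{i,l}$ and $*_{i,j}=*_{l,j}$ for distinct $i,j,l$. Since $k\ge3$, all these operations coincide; call the operation $+$.

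Computing $c_{\{1,2\}}$ in two ways shows that $+$ is commutative, and computing $c_{\{1,2,3\}}$ in two ways shows that it is associative. It is cancellative and has identity $0$. So $\Gamma$ is a finite abelian group, and $c_K=\sum_{i\in K}c_i$.

The coordinate vectors $(g,-g,g,0,\dots,0)$ and $(0,\dots,0)$ agree on $c_{\{1,2\}}$ and $c_{\{2,3\}}$. They therefore agree on $c_{\{1,3\}}$, so $g+g=0$. Additivity for all distinct non-zero $v,w$ follows. ∎

### Proposition 7

*If an MPF of dimension $n$ violates the rule of a system, then the system has an operator solution of dimension at most $n^2$.*

**Proof.** *Passing to components.* Write $x,x',c$ for values of $X_{v_*},X'_{v_*},c_{v_*}$. By (L1) and the semi-graphoid properties,
$$\rho(s|xt)=\rho(s|xx't)=\rho(s|x't)$$
whenever $xx't$ is possible. If one pair in a component is possible together with $t$, then all are, by replacement. So $\rho(s|xt)$ depends on $x$ only through $c$, and summation shows that it equals $\rho(s|ct)$.

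If $\rho(c|st)$ never depended on $s$, then (W1) and Symmetry would give $\rho(s|ct)=\rho(s|t)$, and the conclusion of the rule would hold. So it does depend on $s$ for some $t$.

The characters $\chi:\Gamma\to\{\pm1\}$ span the functions on $\Gamma$. We can therefore fix $t$ and $\chi$ so that the matrices
$$f_s(v)=\sum_{x_v}\chi(c_v)\,\rho(x_v|st),$$
defined when $st$ is possible, satisfy $f_s(v_*)\ne f_{s'}(v_*)$ for some $s$ and $s'$.

Each $f_s(v)$ is self-adjoint for the inner product $\langle\cdot,\cdot\rangle_{st}$ of (2). By (L4), (3) and Proposition 6, the values of $f_s$ on a family commute, and their product is the value of $f_s$ on the sum of the family.

*Making the row products scalar.* By (L5), the matrices
$$C_r=f_s(a_r)=\prod_{j\in r}f_s(e_j)\qquad\text{and}\qquad P=\prod_rf_s(m_r)$$
do not depend on $s$. Each $C_r$ commutes with every $f_s(e_j)$: use the family $\{e_j:j\in r\}$ if $j\in r$, and the family $\{a_r,e_j\}$ if not. Hence the $C_r$ commute with each other. They are diagonalisable with real eigenvalues, so $\mathbb C^n$ is the direct sum of their joint eigenspaces. These spaces are invariant under all the $f_s(e_j)$ and $f_{s'}(e_j)$.

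The factors $f_s(m_r)=C_rf_s(b_r)$ of $P$ commute, so the range of $P$ lies in the range of every $C_r$. Also $f_s(v_*)=f_s(e_0)P$, and similarly for $s'$. It follows that $f_s(e_0)$ and $f_{s'}(e_0)$ differ on some joint eigenspace $W$ on which every $C_r$ is a *non-zero* real scalar $\kappa_r$. Restrict to $W$. Every index lies in a row, so all the $f_s(e_j)$ and $f_{s'}(e_j)$ are now invertible.

*Removing the scalars.* Let $\kappa,\kappa',\kappa''$ be the scalars of the three rows (7), in order. Then
$$f_s(e_0)^2=f_{s'}(e_0)^2=\kappa\kappa'/\kappa''.$$
So both matrices are diagonalisable with eigenvalues in $\{\theta,-\theta\}$, for the same $\theta>0$. They are different, so they have eigenspaces $W_s$ and $W_{s'}$ whose eigenvalues have opposite signs. The families $\{e_0,e_j\}$ show that $W_s$ is invariant under every $f_s(e_j)$, and $W_{s'}$ under every $f_{s'}(e_j)$.

Give $W_s$ and $W_{s'}$ the inner products belonging to $st$ and $s't$ respectively. Put
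$$O_j=\operatorname{sgn}\big(f_s(e_j)|_{W_s}\big)\otimes\operatorname{sgn}\big(f_{s'}(e_j)|_{W_{s'}}\big),$$
where $\operatorname{sgn}$ replaces each eigenvalue by its sign. These are self-adjoint involutions on a non-zero space of dimension at most $n^2$.

Within a row $r$ they commute. Since $\operatorname{sgn}$ is multiplicative on commuting self-adjoint matrices, their product is $\operatorname{sgn}(\kappa_r)^2=1$. Finally $O_0=-1$. By the definition of the rows, $O_1,\dots,O_q$ is an operator solution. ∎

### 6.4 THE LOWER BOUND

Let $\Delta(k)$ be the least number such that every structure on $k$ variables which is generated by some MPF is generated by one of dimension at most $\Delta(k)$. It is finite, since there are only finitely many structures on $k$ variables.

### Proposition 8

*With zeros and arbitrary finite value sets allowed, the following hold.*

*(i) No computable function is an upper bound for $\Delta$.*

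*(ii) For every $n$ there is an inference rule which holds for all MPFs of dimension at most $n$, but is violated by some MPF.*

*(iii) There is an inference rule which holds for all MPFs, but is violated by an operator probability function.*

**Proof.** Whether a system has an operator solution of a given finite dimension is a first-order question about the real numbers, and so is decidable by Tarski's theorem.

(i) Suppose that $\Delta\le\Theta$ with $\Theta$ computable, and let the rule of a given system have $k$ variables. If the system has a finite-dimensional solution, then Proposition 5 gives an MPF violating the rule. The same structure is generated in dimension at most $\Theta(k)$, so Proposition 7 gives a solution of dimension at most $\Theta(k)^2$. Testing these finitely many dimensions would decide whether a finite-dimensional solution exists, contradicting (S1).

(ii) By (S1) again, some system has a finite-dimensional solution but none of dimension at most $n^2$. Apply Propositions 5 and 7 to its rule.

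(iii) Apply the same two propositions to the system in (S2). ∎

Inference rules are preserved by intersections of structures. So, by (ii), the finite-dimensional structures cannot all be obtained by intersecting structures of bounded dimension.

## 7 DISCUSSION

Wilson's conditions, even when combined with an associative, distributive arithmetic with division, do not imply all the laws of independence shared by probability, Dempster possibility and kappa functions. Within that setting there are infinitely many calculi which can be told apart by qualitative information alone.

Matrices do not, however, generate every graphoid. Take four single variables, and suppose $I(X,Z,Y)$, $I(Z,W,Y)$, $I(X,Z,W)$ and $I(X,\emptyset,W)$. In any dimension,
$$\rho(x|y)=\sum_{z,w}\rho(x|z)\rho(z|w)\rho(w|y)=\sum_w\rho(x|w)\rho(w|y)=\rho(x).$$
So $I(X,\emptyset,Y)$ follows. Yet the four premises, with their reflections and the trivial statements, already form a graphoid. (For probability, all the four-variable structures are known [Matúš, 99b].) It would be interesting to know which probabilistic rules survive in every dimension, and in particular whether all those derivable from Shannon's inequalities do.

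The functions of section 6 have many zeros, and their structures fail Intersection. Proposition 8 is therefore a result about semi-graphoids. For positive functions we have proved only the linear lower bound of Proposition 4, and we do not know whether the dimension they require has a computable bound.

### References

Bluhm, A., Capel, Á., Costa Rico, P., and Jenčová, A., 25, Belavkin–Staszewski quantum Markov chains, arXiv:2501.09708.

Fanizza, M., 26, Quantum entropies violate classical entropy inequalities without entanglement, arXiv:2612.06097.

Halpern, J. Y., 01, Conditional plausibility measures and Bayesian networks, *Journal of Artificial Intelligence Research* 14, 359–389.

Hannula, M., 23, Conditional independence on semiring relations, arXiv:2310.01910.

Kühne, L., and Yashfe, G., 22, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.

Lauritzen, S., and Zwiernik, P., 26, The Markov marginal problem for density operators, arXiv:2605.19453.

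Leifer, M., and Poulin, D., 08, Quantum graphical models and belief propagation, *Annals of Physics* 323; arXiv:0708.1337.

Li, C. T., 22, Undecidability of network coding, conditional information inequalities, and conditional independence implication, arXiv:2205.11461.

Matúš, F., 99a, Matroid representations by partitions, *Discrete Mathematics* 203.

Matúš, F., 99b, Conditional independences among four random variables III: final conclusion, *Combinatorics, Probability and Computing* 8.

Pearl, J., 88, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann.

Slofstra, W., 19, The set of quantum correlations is not closed, *Forum of Mathematics, Pi* 7; results numbered as in arXiv:1703.08618.

Studený, M., 92, Conditional independence relations have no finite complete characterization, *Transactions of the 11th Prague Conference on Information Theory*.

Wilson, N., 94, Generating graphoids from generalised conditional probability, *Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence*; arXiv:1302.6852.
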